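# A Short Proof of Weak Convergence for an Inertial Modified Forward-Backward Splitting Algorithm

Claude

*Autonomous unpublished manuscript*

Kankam, Cholamjiak, and Cholamjiak proposed a splitting algorithm for minimizing the sum of two proper lower semicontinuous convex functions on a Hilbert space, one of them differentiable. They proved that its iterates converge weakly to a minimizer, provided that one exists, the step sizes are bounded away from zero, and the inertial parameters are nonnegative and summable. We give a short proof of this theorem from one inequality and one scalar sequence. The proof needs no auxiliary lemma on recursive inequalities, no monotone operator theory, and no uniform continuity or boundedness of the gradient. Separately, we prove that the backtracking linesearch terminates when a minimizer exists and the gradient is continuous and bounded on bounded sets.

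## 1. Introduction and Preliminaries

Many models in image restoration, signal processing, and learning lead to the problem

$$\min\{F(k):k\in H\},\qquad F=f+g, \tag{1}$$

where $H$ is a real Hilbert space, $f:H\to\mathbb R$ and $g:H\to\mathbb R\cup\{+\infty\}$ are proper, lower semicontinuous, and convex, and $f$ is Gâteaux differentiable. We write $S=\operatorname{argmin}F$. The subdifferential of a convex function $h$ is

$$\partial h(v)=\{s\in H: h(z)\ge h(v)+\langle s,z-v\rangle\ \text{for all } z\in H\}.$$

We use the following textbook facts [1].

* **(A)** We have $\nabla f(v)\in\partial f(v)$. For $t>0$, the point $v=\operatorname{prox}_{tg}(u)$ is characterized by $u-v\in t\,\partial g(v)$.
* **(B)** A lower semicontinuous convex function is weakly lower semicontinuous.
* **(C)** A bounded sequence in $H$ has a weakly convergent subsequence. It converges weakly if all such subsequences have the same limit.
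* **(D)** The map $\operatorname{prox}_{tg}$ is nonexpansive, and $z\in S$ if and only if $z=\operatorname{prox}_{tg}(z-t\nabla f(z))$.

Fact (D) is needed only for the termination of the linesearch.

The forward-backward method [2] solves (1) by iterating $u\mapsto\operatorname{prox}_{tg}(u-t\nabla f(u))$. Tseng [3] added a correction:

$$v=\operatorname{prox}_{tg}(u-t\nabla f(u)),\qquad w=v+t(\nabla f(u)-\nabla f(v)). \tag{2}$$

We call $(u,v,w)$ a *Tseng step of size $t$*. Solodov and Svaiter [4] observed that it is an inexact proximal step for the whole sum. Indeed, by (A), the vector $u-w=(u-t\nabla f(u)-v)+t\nabla f(v)$ lies in $t\,\partial g(v)+t\,\partial f(v)$. Adding the two subgradient inequalities gives

$$t\,(F(v)-F(z))\le\langle u-w,\,v-z\rangle\qquad\text{for all } z\in\operatorname{dom}F. \tag{3}$$

Later, Svaiter [5] analyzed such steps under summable errors, and Boţ and Csetnek [6] added inertia to them. Bello Cruz and Nghia [7] studied the forward-backward method with linesearches and without a Lipschitz gradient.

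In 2022, Kankam, Cholamjiak, and Cholamjiak [8] introduced the algorithm NMFBS, which performs an inertial step and then two Tseng steps governed by one linesearch. Their convergence proof [8, Theorem 2] obtains boundedness from a lemma of Hanjing and Suantai [9] and convergence of the distances to minimizers from a lemma of Osilike and Aniagbosor [10]. It then identifies the weak limit points through uniform continuity of $\nabla f$ and the weak-strong closedness of the graph of $\partial F$.

This note proves the same theorem without those four tools. Keeping the objective gap from (3) in the basic estimate removes the last two. A single scalar sequence, defined in (8), removes the first two.

Most of the ingredients are known. The expansion of squared distances used below appears in [5, Lemma 2.9]. The objective gap is retained in the same way by Güler [11] for the proximal point method, in [7, Proposition 4.1] for the forward-backward method, and by Banert and Boţ [12, Remark 4] for Tseng's method. The growth factor $1+2\theta_n$ occurs in [9], and the closing argument is Opial's [13]. Our contribution is the choice of the sequence (8) and the short proof that results from combining it with these ideas.

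## 2. Main Theorem

Throughout, $f$ and $g$ are as in (1) and $S\neq\emptyset$. The latter condition is implicit in [8] and is necessary for convergence to a minimizer. The algorithm of [8] is as follows.

**Algorithm 1** (NMFBS).

*Initialization:* choose $\sigma>0$, $\theta>0$, $\delta\in(0,1)$, inertial parameters $(\theta_n)$, and $k^0=k^1\in H$.

*Iterative step:* for $n\ge1$, obtain $k^{n+1}$ in two steps.

*Step 1.* Put

$$x^n=k^n+\theta_n(k^n-k^{n-1}). \tag{4}$$

*Step 2.* Perform two Tseng steps of size $\alpha_n$:

$$\begin{aligned}
p^n&=\operatorname{prox}_{\alpha_ng}(x^n-\alpha_n\nabla f(x^n)), & y^n&=p^n+\alpha_n(\nabla f(x^n)-\nabla f(p^n)),\\
r^n&=\operatorname{prox}_{\alpha_ng}(y^n-\alpha_n\nabla f(y^n)), & k^{n+1}&=r^n+\alpha_n(\nabla f(y^n)-\nabla f(r^n)).
\end{aligned}$$

Here $\alpha_n$ is the first of the numbers $\sigma,\sigma\theta,\sigma\theta^2,\dots$ for which

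$$\|y^n-p^n\|^2+\|k^{n+1}-r^n\|^2\le\delta^2\left(\|x^n-p^n\|^2+\|y^n-r^n\|^2\right). \tag{5}$$

The left side of (5) equals $\alpha_n^2(\|\nabla f(x^n)-\nabla f(p^n)\|^2+\|\nabla f(y^n)-\nabla f(r^n)\|^2)$, so (5) is exactly the linesearch (17) of [8].

The following lemma shows that the algorithm can be run. It is not used in the proof of Theorem 2. Its proof adapts the argument of [7, Lemma 3.1].

**Lemma 1.** *Suppose that $\theta\in(0,1)$ and that $\nabla f$ is continuous and bounded on bounded sets. Then the linesearch (5) terminates.*

*Proof.* Put $x=x^n$. Let $p_t,y_t,r_t$ be the points produced with the trial size $t$, and let

$$d_t=\left(\|\nabla f(x)-\nabla f(p_t)\|^2+\|\nabla f(y_t)-\nabla f(r_t)\|^2\right)^{1/2}.$$

Suppose that every $t=\sigma\theta^m$ is rejected. Since $\delta<1$, it follows that

$$\|x-p_t\|,\ \|p_t-y_t\|,\ \|y_t-r_t\|\le t\,d_t/\delta. \tag{6}$$

Fix $z\in S$. By (D), for $u\in H$ and $t\le\sigma$,

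$$\|\operatorname{prox}_{tg}(u-t\nabla f(u))-z\|\le\|u-z\|+\sigma\|\nabla f(u)-\nabla f(z)\|.$$

Hence $p_t$, $y_t$, $r_t$, and $d_t$ are, in turn, bounded.

Let $t=\sigma\theta^m\to0$. Then (6) gives $p_t,y_t,r_t\to x$. By continuity $d_t\to0$, and (6) now gives $(x-y_t)/t\to0$. By (3),

$$F(x)\le\liminf F(p_t)\le F(z)+\lim\langle(x-y_t)/t,\,p_t-z\rangle=F(z).$$

Thus $x\in S$. By (D), both Tseng steps then stay at $x$, so (5) reads $0\le0$ and the trial is accepted. This is a contradiction. □

**Theorem 2.** *Let $f$ and $g$ be as in (1), with $S\ne\emptyset$, and let $(k^n)$ be generated by Algorithm 1. Assume that $\alpha_n\ge\alpha>0$ and $\theta_n\ge0$ for all $n$, and that $\sum_{n=1}^\infty\theta_n<+\infty$. Then $(k^n)$ converges weakly to a point of $S$.*

*Proof.* Fix $z\in S$. For a Tseng step $(u,v,w)$ of size $t$, expand both squares around $v$ and use (3):

$$\begin{aligned}
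\|u-z\|^2-\|w-z\|^2&=\|u-v\|^2-\|w-v\|^2+2\langle u-w,v-z\rangle\\
&\ge\|u-v\|^2-\|w-v\|^2+2t\,(F(v)-\min F).
\end{aligned}$$

Add this inequality for the steps $(x^n,p^n,y^n)$ and $(y^n,r^n,k^{n+1})$, apply (5) and $\alpha_n\ge\alpha$, and drop the nonnegative terms containing $r^n$. We obtain

$$\|x^n-z\|^2-\|k^{n+1}-z\|^2\ge(1-\delta^2)\|x^n-p^n\|^2+2\alpha\,(F(p^n)-\min F)\ge0. \tag{7}$$

Now define

$$a_n=\|k^n-z\|,\qquad b_n=a_n+\theta_n(a_n+a_{n-1}). \tag{8}$$

By (4), $\|x^n-k^n\|\le b_n-a_n$, so $\|x^n-z\|\le b_n$. Hence $a_{n+1}\le b_n$ by (7). Since also $a_n\le b_n$,

$$b_{n+1}=a_{n+1}+\theta_{n+1}(a_{n+1}+a_n)\le(1+2\theta_{n+1})\,b_n\le e^{2\theta_{n+1}}b_n.$$

Thus $b_n e^{-2(\theta_1+\dots+\theta_n)}$ is nonnegative and nonincreasing. As $\sum\theta_n<+\infty$, the sequence $(b_n)$ converges. In particular $(a_n)$ is bounded, so $b_n-a_n\to0$ by (8).

It follows that $(a_n)$ has the same limit as $(b_n)$ and that $x^n-k^n\to0$. The left side of (7) is at most $b_n^2-a_{n+1}^2$, which tends to $0$. Therefore

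$$p^n-k^n\to0,\qquad F(p^n)\to\min F. \tag{9}$$

By (9) and (B), every weak subsequential limit of the bounded sequence $(k^n)$ lies in $S$. Let $\bar k$ and $\tilde k$ be two such limits. We have shown that $\|k^n-z\|$ converges for every $z\in S$, so

$$2\langle k^n,\bar k-\tilde k\rangle=\|k^n-\tilde k\|^2-\|k^n-\bar k\|^2+\|\bar k\|^2-\|\tilde k\|^2$$

converges. Taking the limit along the two subsequences gives $\langle\bar k,\bar k-\tilde k\rangle=\langle\tilde k,\bar k-\tilde k\rangle$, that is, $\bar k=\tilde k$. By (C), $(k^n)$ converges weakly to a point of $S$. □

*Remark 3.* Theorem 2 contains [8, Theorem 2]. That paper also assumes that $f$ is uniformly continuous on bounded sets and that $\nabla f$ is bounded on bounded sets, and its proof uses uniform continuity of $\nabla f$ on bounded sets. The proof above uses none of these properties, and it needs no upper bound on $\alpha_n$. It applies to any step sizes $\alpha_n\ge\alpha$ that satisfy (5), however they are found. It also shows that $F(p^n)\to\min F$.

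*Remark 4.* The closest general route to Theorem 2 known to us is the summable-error theorem [5, Theorem 3.1]. To apply it, one must first prove that $(k^n)$ is bounded, so that the inertial terms become summable errors. One must then verify a Fejér property and a limit point property for the two-step map. The verification in [5, Theorem 4.3] assumes an error test for each step, whereas (5) bounds only the sum of the two errors, and it relies on graph closedness for maximal monotone operators. Finally, the cited theorem itself rests on quasi-Fejér convergence.

In the proof above, the convergence of $(b_n)$ gives boundedness, convergence of the distances, and vanishing of the residuals together. The inertial errors are never summed, and no limit of subgradients is taken.

## 3. Application to Image Recovery

The experiments in [8] concern the LASSO model

$$f(k)=\tfrac12\|c-Ak\|_2^2,\qquad g(k)=\lambda\|k\|_1,$$

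where $A\neq0$ is a blurring matrix, $c$ is the observed image, and $\lambda>0$. The algorithm is unchanged here, so we only check the hypotheses.

The function $F$ is continuous and coercive, so $S\ne\emptyset$. The gradient of $f$ is Lipschitz continuous with constant $L=\|A\|^2$, so (5) holds for every trial size $t\le\delta/L$. For $\theta\in(0,1)$, this gives $\alpha_n\ge\min\{\sigma,\theta\delta/L\}$. Since the space is finite dimensional, Theorem 2 shows that $(k^n)$ converges in norm to a LASSO solution whenever $(\theta_n)$ is nonnegative and summable.

## 4. Conclusion

We have given a short proof that NMFBS converges weakly to a minimizer of (1) when a minimizer exists, the step sizes are bounded away from zero, and the inertial parameters are nonnegative and summable. Beyond the textbook facts (A)–(C), the proof consists of inequality (7), the sequence (8), and Opial's argument, all of which are written out in full.
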